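\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Modulus of conical averagedness in Hilbert space and the angle between two convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
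Luo, Song and Wang characterized conically averaged matrices by a limit of eigenvalues and deduced a formula for the Friedrichs angle between two subspaces of $\RR^n$. We extend the characterization to all mappings of a real Hilbert space and evaluate the limit for bounded linear operators. Our main result extends the angle formula to two intersecting closed convex sets $C$ and $D$, the modulus of $P_DP_C$ being taken along normal rays. The formula holds for all boundedly linearly regular pairs and, without any regularity assumption, whenever the value it returns is at most $1/3$. In particular, $k(P_DP_C)\le 4/7$ forces linear regularity, and $4/7$ cannot be increased. The proof rests on a dichotomy: if the modulus is $(1+c)/(2+c)<2/3$, then the steps of alternating projections either contract by the factor $c$ or decay no faster than $n^{-c/(1-c)}$. Both bounds are attained in the plane. We also compute $k(P_DP_C)$ for polyhedra and find all possible joint values of angle and modulus.
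\end{abstract}

\section{Introduction}

In all that follows,
$$X\text{ is a real Hilbert space,}$$
whose inner product, norm and identity are written $\scal{\cdot}{\cdot}$, $\|\cdot\|$ and $\Id$. For a nonempty closed convex set $C\subseteq X$, we write $P_C$ for the projection onto $C$ and $d_C$ for the distance to $C$. We use the conventions $\inf\varnothing=+\infty$ and $1/(+\infty)=0$.

\begin{definition}[see \cite{BDP,BMW,LSW}]
A mapping $T:X\to X$ is conically $k$-averaged, where $k\ge0$, if $T=(1-k)\Id+kN$ with $N$ nonexpansive. The infimum $k(T)$ of these $k$ is the modulus of $T$, and $T$ is conically averaged if $k(T)<+\infty$.
\end{definition}

Given $T$ and a pair $(x,y)$, put
\begin{equation}\label{e:hw}
h:=x-y,\qquad w:=(\Id-T)x-(\Id-T)y .
\end{equation}
For $k>0$ we have $Nx-Ny=h-w/k$. Thus $T$ is conically $k$-averaged exactly when every pair satisfies
\begin{equation}\label{e:basic}
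\|w\|^2\le 2k\scal{h}{w}.
\end{equation}
It will be useful to test this inequality on selected pairs only.

\begin{definition}[modulus on a set of pairs]
For $\Gamma\subseteq X\times X$, let $k_\Gamma(T)$ be the infimum of all $k>0$ such that \eqref{e:basic} holds for every $(x,y)\in\Gamma$.
\end{definition}

Clearly $k_\Gamma(T)\le k_{X\times X}(T)=k(T)$. Also, \eqref{e:basic} holds on $\Gamma$ for every positive $k\ge k_\Gamma(T)$.

The modulus goes back to Bauschke, Bendit and Moursi \cite{BBM}, who computed it for the composition of two linear projections. Let $A_S$ denote the symmetric part of $A$. Luo, Song and Wang \cite[Theorem 4.13]{LSW} proved that a matrix $A$ is conically averaged if and only if
\begin{equation}\label{e:phiA}
\varphi_A(\varepsilon):=\lambda_{\min}\Big(\big(((1+\varepsilon)\Id-A)^{-1}\big)_S\Big)
\end{equation}
has a limit in $(0,+\infty]$ as $\varepsilon\to0^+$, and that this limit is then $1/(2k(A))$. From this they obtained \cite[Theorem 5.6]{LSW} the cosine of the Friedrichs angle between subspaces $U,V$ of $\RR^n$ with $U\cap V\ne\RR^n$:
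\begin{equation}\label{e:LSW}
c_F(U,V)=\frac{1}{2\lim_{\varepsilon\to0^+}\varphi_{P_VP_U}(\varepsilon)-1}-1 .
\end{equation}
For general closed convex sets with $C\neq X$, the only estimate we know of is $1/2\le k(P_DP_C)\le 2/3$; see \cite{OY,Song,SW}. It does not involve the relative position of the sets. That position governs the method of alternating projections: linear regularity is sufficient \cite{BB} and necessary \cite{LTT} for uniform linear convergence, and exact sublinear rates are known for certain semialgebraic sets \cite{OSW}.

\emph{Our aim is to free both theorems of Luo, Song and Wang from linearity and finite dimension. The characterization extends to every mapping. The angle formula \eqref{e:LSW} extends to intersecting closed convex sets, with the modulus taken along normal rays, apart from one exceptional case: the angle is zero while the formula returns a number strictly between $1/3$ and $1$. Every such number does occur. As a consequence, a modulus of at most $4/7$ certifies linear convergence of alternating projections, and no larger constant does.}

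Section~\ref{s:aux} gathers the tools. Section~\ref{s:char} extends the characterization and removes the limit from it; the arguments there are short. Section~\ref{s:angle} contains the dichotomy (Theorem~\ref{t:dich}) and the angle formula (Theorem~\ref{t:main}), which are the main contributions. Section~\ref{s:sharp} proves that their constants are optimal and studies the unrestricted modulus $k(P_DP_C)$.

\section{Auxiliary results}\label{s:aux}

For closed subspaces $U,V$ with $M:=U\cap V$, the cosine $c_F(U,V)$ of the Friedrichs angle is the supremum of $\scal uv$ over $u\in U\cap M^\perp$ and $v\in V\cap M^\perp$ of norm at most one.

\begin{fact}[{\cite[Corollary 3.3]{BBM}}]\label{f:BBM}
If $U,V$ are closed subspaces of $X$, not both equal to $X$, then $k(P_VP_U)=(1+c_F(U,V))/(2+c_F(U,V))$.
\end{fact}

\begin{fact}[\cite{OY}]\label{f:OY}
If $C,D$ are nonempty closed convex sets, then $k(P_DP_C)\le2/3$.
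\end{fact}

For a bounded linear operator $F$ and $w\in\ran F$, let $F^\dagger w$ be the solution of $Fh=w$ of least norm.

\begin{fact}[Douglas \cite{Douglas}]\label{f:Douglas}
Let $E,F$ be bounded linear operators on $X$. Then $\ran E\subseteq\ran F$ if and only if $EE^*\preceq\mu FF^*$ for some $\mu\ge0$. In this case $F^\dagger E$ is bounded, and the least such $\mu$ is $\|F^\dagger E\|^2$.
\end{fact}

Let $C,D$ be nonempty closed convex sets. The \emph{orbit} of $p\in C$ is given by
$$x_0:=p,\qquad x_{2j+1}:=P_Dx_{2j},\qquad x_{2j+2}:=P_Cx_{2j+1}.$$
Its signed steps and their lengths are
$$b_n:=(-1)^n(x_n-x_{n+1}),\qquad s_n=s_n(p):=\|b_n\| .$$
Luke, Teboulle and Thao \cite[Lemma 5.1]{LTT} observed that the ratios $s_{n+1}/s_n$ are nondecreasing. We need the intermediate terms in the following form of their observation.

\begin{lemma}\label{l:steps}
For every $n\ge0$,
\begin{equation}\label{e:chain}
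s_{n+1}^2\le\scal{b_n}{b_{n+1}}\le\scal{b_n}{b_{n+2}}\le s_ns_{n+2}.
\end{equation}
Consequently $(s_n)$ is nonincreasing. Either $s_n=0$ for all $n\ge1$, or all $s_n$ are positive and $r_n:=s_{n+1}/s_n$ is nondecreasing in $(0,1]$.
\end{lemma}

\begin{proof}
Note that $x_n-x_{n+2}=(-1)^n(b_n-b_{n+1})$. The point $x_{n+2}$ is the projection of $x_{n+1}$ onto a convex set containing $x_n$. Hence $\scal{x_{n+1}-x_{n+2}}{x_n-x_{n+2}}\le0$, which is the first inequality. Likewise $\scal{x_n-x_{n+1}}{x_{n+3}-x_{n+1}}\le0$ is the second, and the third is Cauchy--Schwarz. The first inequality gives $s_{n+1}\le s_n$, and the rest follows from $s_{n+1}^2\le s_ns_{n+2}$.
\end{proof}

We define the \emph{rate} of the orbit by $r(p):=\lim r_n$ if $s_1>0$, and $r(p):=0$ otherwise. In both cases $r(p)$ is the least $r\ge0$ such that $s_{n+1}\le rs_n$ for all $n$.

\section{Characterization of conically averaged mappings}\label{s:char}

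\subsection{Arbitrary mappings}

For $T:X\to X$, $\Gamma\subseteq X\times X$ and $\varepsilon\ge0$, and with the notation \eqref{e:hw}, set
$$\varphi_{T,\Gamma}(\varepsilon):=\inf\left\{\frac{\scal{h}{w+\varepsilon h}}{\|w+\varepsilon h\|^2}\;\middle|\;(x,y)\in\Gamma,\ w+\varepsilon h\ne0\right\}\in[-\infty,+\infty].$$
We write $\varphi_T$ when $\Gamma=X\times X$. For a matrix $A$ for which $1+\varepsilon$ is not an eigenvalue, the substitution $z=((1+\varepsilon)\Id-A)h$ shows that this agrees with \eqref{e:phiA}. The number $\varphi_T(0)$ is the comonotone value of $\Id-T$ in the sense of \cite{LSW}.

\begin{theorem}[\textbf{characterization for arbitrary mappings}]\label{t:char}
For every $T:X\to X$ and every $\Gamma\subseteq X\times X$, the limit $\ell:=\lim_{\varepsilon\to0^+}\varphi_{T,\Gamma}(\varepsilon)$ exists in $[-\infty,+\infty]$ and equals $\varphi_{T,\Gamma}(0)$. Moreover, $k_\Gamma(T)<+\infty$ if and only if $\ell>0$, and then
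$$k_\Gamma(T)=\frac1{2\ell}.$$
\end{theorem}

\begin{proof}
For a pair with $w\ne0$, the quotient in the definition is continuous at $\varepsilon=0$. Hence $\varlimsup_{\varepsilon\to0^+}\varphi_{T,\Gamma}(\varepsilon)\le\varphi_{T,\Gamma}(0)$, which settles the case $\varphi_{T,\Gamma}(0)=-\infty$. Otherwise take a real number $\rho\le\varphi_{T,\Gamma}(0)$, so that $\scal hw\ge\rho\|w\|^2$ on $\Gamma$. With $z:=w+\varepsilon h$, expansion gives
$$(1+\varepsilon\rho)\scal hz-\rho\|z\|^2=(1+\varepsilon\rho)\big(\scal hw-\rho\|w\|^2\big)+\varepsilon\|h-\rho w\|^2 .$$
Therefore
\begin{equation}\label{e:lower}
\varphi_{T,\Gamma}(\varepsilon)\ge\frac{\rho}{1+\varepsilon\rho}\quad\text{whenever }1+\varepsilon\rho>0 .
\end{equation}
The lower limit is thus at least $\rho$, and the first claim follows. Finally, for $k>0$, inequality \eqref{e:basic} holds on $\Gamma$ if and only if $1/(2k)\le\varphi_{T,\Gamma}(0)$.
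\end{proof}

\begin{remark}
The case of a matrix and $\Gamma=X\times X$ gives \cite[Theorem 4.13]{LSW}, and shows that the existence of the limit need not be checked. For a mapping already known to be conically averaged, the relation $k(T-\varepsilon\Id)\to k(T)$ is \cite[Corollary 6.2]{LSW}.
\end{remark}

\subsection{Linear operators}

For linear operators the limit can be evaluated. Related formulae for the optimal semimonotonicity parameters of a matrix were given by Evens, Latafat and Patrinos \cite[Section 4]{ELP}.

\begin{theorem}[\textbf{formulae without a limit}]\label{t:linear}
Let $A$ be a bounded linear operator on $X$, let $B:=\Id-A$, and let $\ell:=\lim_{\varepsilon\to0^+}\varphi_A(\varepsilon)$.
\begin{enumerate}
\item If $\Fix A\not\subseteq\Fix A^*$, then $\ell=-\infty$. Otherwise
$$\ell=\inf\{\scal{w}{B^\dagger w}\mid w\in\ran B,\ \|w\|=1\}.$$
For a matrix $A\neq\Id$, this is the least eigenvalue of $(B^\dagger)_S$ on $\ran B$.
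\item If $0<\ell<+\infty$ and $\ran B$ is closed, then $|\varphi_A(\varepsilon)-\ell|\le\varepsilon\|B^\dagger\|^2$ for all $\varepsilon>0$.
\item $A$ is conically averaged if and only if $B_S\succeq0$ and $\ran B^*\subseteq\ran B_S^{1/2}$. In this case $k(A)=\frac12\|(B_S^{1/2})^\dagger B^*\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By Theorem~\ref{t:char}, $\ell$ is the infimum of $\scal h{Bh}/\|Bh\|^2$ over $Bh\ne0$. If $Bu=0$ and $B^*u\ne0$, take $h=B^*u-tu$ and let $t\to+\infty$. Otherwise $\ker B\perp\ran B$, so the quotient is unchanged when $h$ is replaced by $B^\dagger Bh$. For a matrix we then have $\ran B=(\ker B)^\perp$, and this subspace is invariant under $(B^\dagger)_S$.

(ii): Let $w\in\ran B$ be a unit vector and $h:=B^\dagger w$. Since $\scal hw>0$, we have $\|w+\varepsilon h\|\ge1$, so $\varphi_A(\varepsilon)\le\scal hw+\varepsilon\|B^\dagger\|^2$. Taking the infimum over $w$ gives the upper bound. By \eqref{e:lower}, $\varphi_A(\varepsilon)\ge\ell-\varepsilon\ell^2$, and $\ell\le\|B^\dagger\|$.

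(iii): Inequality \eqref{e:basic} reads $B^*B\preceq2kB_S$, which forces $B_S\succeq0$. Use Fact~\ref{f:Douglas} with $E=B^*$ and $F=B_S^{1/2}$.
\end{proof}

\subsection{Lipschitz mappings}

The standard derivative test for nonexpansiveness reduces nonlinear mappings of $\RR^n$ to Theorem~\ref{t:linear}. The case $n=1$ is treated in \cite[Lemma 3.16]{SW}.

\begin{proposition}\label{p:jac}
Let $T:\RR^n\to\RR^n$ be locally Lipschitz, and differentiable at every point of a set $\Omega$ of full measure. Then $k(T)=\sup_{x\in\Omega}k(T'(x))$.
\end{proposition}

\begin{proof}
Let $k>0$ and $N:=(T-(1-k)\Id)/k$. If $N$ is nonexpansive, then $\|N'(x)\|\le1$ on $\Omega$. Conversely, this bound makes all mollifications of $N$ nonexpansive, hence also $N$. Finally, $\|N'(x)\|\le1$ means that $T'(x)$ is conically $k$-averaged.
\end{proof}

\section{Angle between two convex sets}\label{s:angle}

In this section $C,D$ are nonempty closed convex subsets of $X$ with $C\not\subseteq D$, and
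$$T:=P_DP_C .$$
The excluded case $C\subseteq D$ gives $T=P_C$. We assume that the sets intersect only where this is stated.

\subsection{Friedrichs angle}

We measure the angle through the best constant in the usual error bound. A different extension of the Friedrichs angle, based on conical hulls, is due to Deutsch and Hundal; see \cite{BOW}.

\begin{definition}
If $C\cap D\ne\varnothing$, the cosine of the Friedrichs angle between $C$ and $D$ is
$$c_F(C,D):=\sup_{p\in C\setminus D}\sqrt{1-\frac{d_D^2(p)}{d_{C\cap D}^2(p)}}\in[0,1].$$
\end{definition}

For closed subspaces this is the classical number. Indeed, with $M:=C\cap D$ it suffices to consider unit vectors $p\in C\cap M^\perp$. For these the square root equals $\|P_Dp\|$, and $P_Dp\in D\cap M^\perp$.

The pair $(C,D)$ is \emph{linearly regular} if $d_{C\cap D}\le\kappa\max\{d_C,d_D\}$ on $X$ for some $\kappa$. By the triangle inequality through $P_Cx$, this is equivalent to $c_F(C,D)<1$. The pair is \emph{boundedly linearly regular} if such a $\kappa$ exists for each bounded set, as happens when $0\in\operatorname{int}(C-D)$; see \cite{BB}.

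The next statement is the relation between regularity and rate from \cite{BB,LTT}, with the exact constant.

\begin{proposition}\label{p:rate}
If $C\cap D\neq\varnothing$, then $c_F(C,D)=\sup_{p\in C}r(p)$.
\end{proposition}

\begin{proof}
Let $R$ denote the supremum. To prove $c_F(C,D)\le R$, we may assume $R<1$. By \eqref{e:chain}, $\|x_n-x_{n+2}\|^2\le s_n^2-s_{n+1}^2$. Cauchy--Schwarz in $\RR^2$ then gives
$$\sqrt{1-R^2}\,\|x_n-x_{n+2}\|\le\sqrt{1-R^2}\sqrt{s_n^2-s_{n+1}^2}\le s_n-Rs_{n+1}\le s_n-s_{n+2}.$$
Summing over even $n$ shows that $(x_{2j})$ converges to some $z\in C$ with $\sqrt{1-R^2}\,\|p-z\|\le s_0=d_D(p)$. Since $s_n\to0$, we have $z\in D$. Hence $c_F(C,D)\le R$.

Conversely, let $s_1>0$, let $n$ be odd, and let $z\in C\cap D$. The projection inequalities give $\scal{b_n}{x_{n+1}-z}\le0$ and $\scal{b_{n+1}}{x_{n+1}-z}\ge s_{n+1}^2$. By \eqref{e:chain}, $\|b_{n+1}-r_n^2b_n\|^2\le(1-r_n^2)s_{n+1}^2$. Thus
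$$s_{n+1}^2\le\scal{b_{n+1}-r_n^2b_n}{x_{n+1}-z}\le\sqrt{1-r_n^2}\;s_{n+1}\|x_{n+1}-z\| .$$
Since $x_{n+1}\in C\setminus D$ and $d_D(x_{n+1})=s_{n+1}$, we obtain $c_F(C,D)\ge r_n$. Now let $n\to\infty$.
\end{proof}

\subsection{Modulus along normal rays}

We compare each $p\in C$ with the points of the normal ray issuing from $P_CP_Dp$ through $P_Dp$. That is, we use
\begin{equation}\label{e:Gamma}
\Gamma:=\big\{\big(p,\ (1-t)P_CP_Dp+tP_Dp\big)\ \big|\ p\in C,\ t\ge0\big\}.
\end{equation}
Along an orbit, put $\Delta_n:=s_ns_{n+2}-s_{n+1}^2\ge0$. The following lemma converts the modulus on $\Gamma$ into an inequality for four consecutive step lengths.

\begin{lemma}\label{l:key}
Let $R:=\sup_{p\in C}r(p)$.
\begin{enumerate}
\item $1/2\le k_\Gamma(T)\le(1+R)/(2+R)$.
\item If $c\ge0$ and $k_\Gamma(T)\le(1+c)/(2+c)$, then for every orbit and every even $n$,
\begin{equation}\label{e:key}
(s_{n+1}-s_{n+3})^2\le c^2(s_n-s_{n+2})^2+2c(1+c)(\Delta_n+\Delta_{n+1}).
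\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $p\in C$ and $t\ge0$. The corresponding pair in $\Gamma$ is $(x_0,y)$ with $y=x_2-tb_1$. Since $P_Cy=x_2$, we have $Tx_0=x_1$ and $Ty=x_3$. Therefore
$$w=b_0-b_2+tb_1,\qquad h=w+b_2-b_1 .$$
For $c\geq0$ and $k=(1+c)/(2+c)$, inequality \eqref{e:basic} is equivalent to
$$Q_c(t):=c\|w\|^2+2(1+c)\scal{b_2-b_1}{w}\ge0 .$$
Introduce
\begin{align*}
\alpha&:=\scal{b_0}{b_1}-s_1^2, & \beta&:=\scal{b_0}{b_2-b_1},\\
\eta&:=s_0s_2-\scal{b_0}{b_2}, & \delta&:=\scal{b_1}{b_2}-s_2^2 .
\end{align*}
By \eqref{e:chain} these four numbers are nonnegative, and
\begin{equation}\label{e:slack}
\alpha+\beta+\eta=\Delta_0,\qquad\delta\le\Delta_1 .
\end{equation}
Moreover,
\begin{align*}
\|b_0-b_2\|^2&=(s_0-s_2)^2+2\eta, & \scal{b_1}{b_0-b_2}&=s_1^2-s_2^2+\alpha-\delta,\\
\scal{b_2-b_1}{b_0-b_2}&=\beta+\delta, & \scal{b_2-b_1}{b_1}&=s_2^2-s_1^2+\delta .
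\end{align*}
Substitution yields the identity
\begin{equation}\label{e:Q}
\begin{split}
Q_c(t)={}&cs_1^2t^2-2t(s_1^2-s_2^2)+c(s_0-s_2)^2\\
&+2ct\alpha+2(1+c)\beta+2c\eta+2(t+1+c)\delta .
\end{split}
\end{equation}

(i): The second line of \eqref{e:Q} is nonnegative, and
$$s_1^2-s_2^2\le s_2(s_0-s_2)\le Rs_1(s_0-s_2).$$
Hence $Q_R(t)\ge R\,(s_1t-s_0+s_2)^2\ge0$, which is the upper bound. For the lower bound take $p\in C\setminus D$. If $s_1=0$, then $h=w=b_0\ne0$. If $s_1>0$, then $\scal hw/\|w\|^2\to1$ as $t\to+\infty$. In both cases \eqref{e:basic} requires $k\ge1/2$.

(ii): Since $x_n\in C$ for even $n$, it suffices to treat $n=0$. We may assume $s_1>0$. We may also assume $c>0$, because the case $c=0$ follows by letting $c\to0^+$. If $0\le ct\le1$, then \eqref{e:slack}, \eqref{e:Q} and $s_1^2-s_2^2-\Delta_1=s_1(s_1-s_3)$ give
$$0\le Q_c(t)\le cs_1^2t^2-2ts_1(s_1-s_3)+c(s_0-s_2)^2+2(1+c)(\Delta_0+\Delta_1).$$
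The choice $t=(s_1-s_3)/(cs_1)$ is admissible and yields \eqref{e:key}.
\end{proof}

In view of Theorem~\ref{t:char} and Lemma~\ref{l:key}(i), we may define the counterpart of the right-hand side of \eqref{e:LSW}:
\begin{equation}\label{e:chi}
\chi(C,D):=\frac{1}{2\lim_{\varepsilon\to0^+}\varphi_{T,\Gamma}(\varepsilon)-1}-1=\frac{2k_\Gamma(T)-1}{1-k_\Gamma(T)}\in[0,R].
\end{equation}
Equivalently, $k_\Gamma(T)=(1+\chi(C,D))/(2+\chi(C,D))$.

\subsection{A dichotomy for alternating projections}

\begin{theorem}[\textbf{dichotomy}]\label{t:dich}
Let $c\in[0,1)$ and suppose that $k_\Gamma(T)\le(1+c)/(2+c)$. (This holds in particular if $k(T)\le(1+c)/(2+c)$.) Then for every $p\in C$ exactly one of the following holds:
\begin{enumerate}
\item $s_{n+1}\le c\,s_n$ for all $n\ge0$.
\item $r(p)=1$, and there is $K>0$ such that $s_n\ge K\,n^{-c/(1-c)}$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

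\begin{proof}
Assume that (i) fails, so that $r:=r(p)>c$ and all $s_n$ are positive. Dividing \eqref{e:key} by $s_n^2$, we get for even $n$
\begin{equation}\label{e:ratios}
\begin{split}
r_n^2(1-r_{n+1}r_{n+2})^2\le{}&c^2(1-r_nr_{n+1})^2\\
&+2c(1+c)\big[r_n(r_{n+1}-r_n)+r_n^2r_{n+1}(r_{n+2}-r_{n+1})\big].
\end{split}
\end{equation}
In the limit this becomes $r^2(1-r^2)^2\le c^2(1-r^2)^2$. Since $r>c$, we conclude that $r=1$.

If $r_n=1$ for some $n$, then $(s_n)$ is eventually a positive constant and (ii) holds. This covers $c=0$, where \eqref{e:key} gives $s_1=s_3$. So assume that $c>0$ and that $e_n:=1-r_n$ is positive for all $n$. The sequence $(e_n)$ decreases to $0$. Put $\gamma:=c/(1-c)$.

Fix an even $n$, and write $e:=e_n$ and $f:=e_n-e_{n+2}\in[0,e]$. Monotonicity of the ratios gives
$$r_n(1-r_{n+1}r_{n+2})\ge r_n(1-r_{n+2}^2)\ge2(1-e)^2(e-f),\qquad 1-r_nr_{n+1}\le2e,$$
and shows that the square bracket in \eqref{e:ratios} is at most $f$. Also $(1-e)^4(e-f)^2\ge e^2-2ef-4e^3$. Hence \eqref{e:ratios} implies
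$$4e^2-8ef-16e^3\le4c^2e^2+2c(1+c)f .$$
It follows that
$$\frac1{e_{n+2}}-\frac1{e_n}\ \ge\ \frac f{e^2}\ \ge\ \frac{2(1-c^2)-8e}{c(1+c)+4e}\ \ge\ \frac2\gamma-Le_n ,$$
where $L$ depends only on $c$. The last step holds because the fraction before it is a smooth function of $e\in[0,1]$ with value $2/\gamma$ at $e=0$.

Since $e_n\to0$, summation first gives $e_n=O(1/n)$. Inserting this and summing again gives $1/e_n\ge n/\gamma-O(\log n)$. This holds for even $n$, and then for all $n$ by monotonicity. Therefore $e_n\le\gamma/n+O(n^{-2}\log n)$, and
$$\log s_{n+1}-\log s_n=\log(1-e_n)\ge-\frac\gamma n-O\Big(\frac{\log n}{n^2}\Big).$$
The error terms are summable, so $\log s_n\ge-\gamma\log n-O(1)$. This is (ii).
\end{proof}

\begin{remark}
The known dichotomy for two subspaces \cite{BDH} opposes linear convergence to the existence of arbitrarily slow orbits. Theorem~\ref{t:dich} is of a different kind. It applies to each single orbit of two convex sets, and it excludes a whole range of intermediate speeds.
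\end{remark}

\subsection{The angle formula}

We can now prove the main theorem.

\begin{theorem}[\textbf{Friedrichs angle formula for convex sets}]\label{t:main}
Suppose that $C\cap D\ne\varnothing$, and let $\chi:=\chi(C,D)$. Then either
\begin{equation}\label{e:main}
c_F(C,D)=\frac{1}{2\lim_{\varepsilon\to0^+}\varphi_{P_DP_C,\Gamma}(\varepsilon)-1}-1,
\end{equation}
or else
\begin{equation}\label{e:exception}
\tfrac13<\chi<c_F(C,D)=1
\end{equation}
and $\inf_{n\ge1}n^{\chi/(1-\chi)}s_n(p)>0$ for all $p$ in a nonempty relatively open subset of $C$. In particular, \eqref{e:main} holds in each of the following cases:
\begin{enumerate}
\item $\chi\le1/3$.
\item $(C,D)$ is boundedly linearly regular.
\item $C$ and $D$ are closed subspaces. In this case $\Gamma$ may be replaced by $X\times X$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:chi} and Proposition~\ref{p:rate}, $\chi\le c_F(C,D)$. Suppose that \eqref{e:main} fails. Then $\chi<c_F(C,D)\le1$, and
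$$W:=\{p\in C\mid r(p)>\chi\}=\bigcup_{n\ge0}\{p\in C\mid s_{n+1}(p)>\chi s_n(p)\}$$
is nonempty. It is relatively open because each $s_n(\cdot)$ is continuous. Let $p\in W$. Theorem~\ref{t:dich} with $c=\chi$ gives $r(p)=1$, so $c_F(C,D)=1$. It also gives $s_n\ge Kn^{-\chi/(1-\chi)}$ with $K>0$. On the other hand, for $z\in C\cap D$ the projection inequality yields
\begin{equation}\label{e:fejer}
\|x_{n+1}-z\|^2\le\|x_n-z\|^2-s_n^2 ,
\end{equation}
so $\sum s_n^2<+\infty$. Hence $2\chi/(1-\chi)>1$, that is, $\chi>1/3$. This proves the alternative and (i).

For (ii) and (iii) it suffices to find a dense set of $p\in C$ for which $s_n(p)$ decays geometrically, since such points cannot lie in $W$.

(ii): By \eqref{e:fejer} each orbit is bounded. So there is $\kappa\ge1$ with $s_n\le d_{C\cap D}(x_n)\le\kappa s_n$ for all $n$. Then \eqref{e:fejer} gives $d^2_{C\cap D}(x_{n+1})\le(1-\kappa^{-2})d^2_{C\cap D}(x_n)$, and every $p\in C$ qualifies.

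(iii): The operator $S:=P_CP_D|_C$ is self-adjoint on $C$, with $0\preceq S\preceq\Id$ and $\Fix S=C\cap D$. Consider the vectors $p=p_1+p_2$, where $p_1\in C\cap D$ and $p_2$ lies in the spectral subspace of $S$ for $[0,\lambda]$ with some $\lambda<1$. They are dense in $C$ by the spectral theorem, and they satisfy $s_{2j}\le\|S^jp-p_1\|\le\lambda^j\|p_2\|$. So \eqref{e:main} holds. Comparison with Fact~\ref{f:BBM} shows that $k_\Gamma(T)=k(T)$, and Theorem~\ref{t:char} gives the last claim.
\end{proof}

Case (iii) with $X=\RR^n$ is formula \eqref{e:LSW}. To state the consequence for the unrestricted modulus, put
$$\overline\chi(C,D):=\frac{2k(P_DP_C)-1}{1-k(P_DP_C)} .$$
Since $k_\Gamma(T)\le k(T)\le2/3$ by Fact~\ref{f:OY}, we have $\chi(C,D)\le\overline\chi(C,D)\le1$.

\begin{corollary}[\textbf{the threshold $4/7$}]\label{c:47}
Suppose that $C\cap D\ne\varnothing$ and $k(P_DP_C)\le4/7$. Then $(C,D)$ is linearly regular. More precisely, $c:=\overline\chi(C,D)\le1/3$, and for all $p\in C$ and $n\geq0$,
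$$d_{C\cap D}(p)\le\frac{d_D(p)}{\sqrt{1-c^2}},\qquad s_{n+1}(p)\le c\,s_n(p).$$
The same two estimates hold whenever $(C,D)$ is boundedly linearly regular and $k(P_DP_C)<2/3$.
\end{corollary}

\begin{proof}
Theorem~\ref{t:main}(i) or (ii) gives $c_F(C,D)=\chi(C,D)\le c<1$. Use the definition of $c_F$ and Proposition~\ref{p:rate}.
\end{proof}

\section{Sharpness and the unrestricted modulus}\label{s:sharp}

\subsection{Tangent sets}

Two lines at an angle $\arccos c$ have modulus $(1+c)/(2+c)$ and satisfy $s_{n+1}=cs_n$. So alternative (i) of Theorem~\ref{t:dich} is sharp. For alternative (ii) we need the following computation.

\begin{lemma}\label{l:2x2}
Let $H\in(0,1]$, $m\in\RR$ and $\mu\in(0,1)$. Then
$$k\begin{pmatrix}1-H&0\\ m&0\end{pmatrix}\le\frac1{2\mu}\quad\Longleftrightarrow\quad m^2\le4(1-\mu)H(1-\mu H).$$
\end{lemma}

\begin{proof}
Call the matrix $A$. By Theorems~\ref{t:char} and~\ref{t:linear}(i), the left-hand side says that
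$$\big((\Id-A)^{-1}\big)_S-\mu\Id=\begin{pmatrix}1/H-\mu&m/(2H)\\ m/(2H)&1-\mu\end{pmatrix}\succeq0 .$$
The diagonal is positive, so this holds exactly when the determinant is nonnegative.
\end{proof}

\begin{theorem}[\textbf{sharpness}]\label{t:sharp}
For every $c\in(0,1)$ there are nonempty closed convex sets $C,D\subseteq\RR^2$ such that
$$k(P_DP_C)=k_\Gamma(P_DP_C)=\frac{1+c}{2+c},$$
and such that for every $p\in C\setminus D$ the sequence $(n^{c/(1-c)}s_n(p))_{n\ge1}$ lies between two positive constants. If $c>1/3$, then $C$ and $D$ are compact, they meet in one point, and $c_F(C,D)=1$.
\end{theorem}

\begin{proof}
Let $\nu:=(1-c)/(2c)$, and choose $g_0>0$ with $(1+\nu)g_0^{2\nu}\le1/2$. Put $a:=-\int_0^{g_0}u^{-\nu}\,du$ and $I:=(a,0]$. Note that $a$ is finite if and only if $c>1/3$. Let $g:I\to(0,g_0]$ be the increasing bijection with $g'=g^\nu$ and $g(0)=g_0$. Define, as functions of $\tau\in I$,
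$$\theta:=\arcsin(g^\nu),\qquad H:=(1+\nu)g^{2\nu}\in(0,\tfrac12],\qquad q:=(\tau-g\sin\theta,\ g\cos\theta).$$
Differentiating $q_1=\tau-g^{1+\nu}$ and $q_2^2=g^2-g^{2+2\nu}$ gives
$$q'=(1-H)\,(1,\tan\theta).$$
Let $C$ be the closure of $I\times\{0\}$, and let $D$ be the closed convex hull of $q(I)$.

\emph{Step 1: the projections.} Fix $\tau\in I$ and put $v:=(\sin\theta(\tau),-\cos\theta(\tau))$. The derivative of $\scal v{q(\cdot)}$ at $\tau'$ has the sign of $\sin(\theta(\tau)-\theta(\tau'))$, and $\theta$ is increasing. So $q(\tau)$ maximizes $\scal v\cdot$ over $D$. Since $(\tau,0)-q(\tau)=g(\tau)v$, we obtain
$$P_D(\tau,0)=q(\tau),\qquad d_D(\tau,0)=g(\tau)>0 .$$
If $a$ is finite, then $q(\tau)\to(a,0)$ as $\tau\to a$. In that case both sets are compact and $C\cap D=\{(a,0)\}$. In all cases $C\setminus D=I\times\{0\}$.

\emph{Step 2: an upper bound for the modulus.} Let $T:=P_DP_C$ and $\mu:=(2+c)/(2+2c)$, so that $4(1-\mu)=1/(1+\nu)$. For $a<\tau<0$ we have $T(\tau,\xi)=q(\tau)$. The Jacobian there is the matrix of Lemma~\ref{l:2x2} with $m=(1-H)\tan\theta$. Since $4(1-\mu)H=\sin^2\theta$, the condition of that lemma reads
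$$(1-H)^2\le(1-\mu H)\cos^2\theta .$$
It holds because $1-\mu H\ge1-H$ and $\cos^2\theta=1-H/(1+\nu)\ge1-H$. For $\tau>0$ or $\tau<a$ the Jacobian is the zero matrix, whose modulus is $1/2$. Proposition~\ref{p:jac} gives $k(T)\le(1+c)/(2+c)$.

\emph{Step 3: the orbits.} Let $p=(\tau_0,0)$ with $\tau_0\in I$. The function $q_1$ is strictly increasing, satisfies $q_1(\tau)<\tau$, and tends to $a$ as $\tau\to a$. So it maps $I$ into $I$, and $x_{2j}=(\tau_j,0)$ with $\tau_{j+1}=\tau_j-g(\tau_j)^{1+\nu}$. We have $(g^{-2\nu})'=-2\nu g^{-1-\nu}$, and $g\le g(\tau_j)$ on $[\tau_{j+1},\tau_j]$. Hence
$$g(\tau_{j+1})^{-2\nu}-g(\tau_j)^{-2\nu}\ge2\nu .$$
As $s_{2j}=g(\tau_j)$ and $1/(2\nu)=c/(1-c)$, this yields $s_n=O(n^{-c/(1-c)})$. Moreover, $r_{2j}=\cos\theta(\tau_j)\to1$, so $r(p)=1$.

By Step 2, $\chi:=\chi(C,D)\le c<1$. Theorem~\ref{t:dich} therefore gives $s_n\ge Kn^{-\chi/(1-\chi)}$ with $K>0$. Comparison with the upper bound forces $\chi\ge c$. Thus $\chi=c$, which gives both moduli and the two-sided estimate. For $c>1/3$, Proposition~\ref{p:rate} gives $c_F(C,D)=1$.
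\end{proof}

\begin{remark}
As $c$ decreases to $1/3$, the modulus $(1+c)/(2+c)$ decreases to $4/7$. So the constant in Corollary~\ref{c:47} cannot be increased, and every value allowed by \eqref{e:exception} occurs. In these examples $k_{\Gamma'}(T)\le k(T)<2/3$ for every set of pairs $\Gamma'$. Hence no other choice of $\Gamma$ would remove the exception from Theorem~\ref{t:main}.
\end{remark}

\begin{example}[a line tangent to a disc]
Let $C=\RR\times\{0\}$, and let $D$ be the closed unit disc centered at $(0,1)$. Then $k(P_DP_C)=3/5$, the same value as for two lines at the angle $\pi/3$.
\end{example}

\begin{proof}
With $u:=(1+\tau^2)^{-1/2}$ we have $P_DP_C(\tau,\xi)=(\tau u,1-u)$. For $\tau\ne0$, Lemma~\ref{l:2x2} applies to the Jacobian with $H=1-u^3$ and $m^2=u^4(1-u^2)$. For $\mu=5/6$ its condition reduces to $4u^4+4u^5\le1+u+u^2+5u^3$, which is true on $(0,1)$. So $k(P_DP_C)\le3/5$ by Proposition~\ref{p:jac}. An orbit with $\tau_0\ne0$ satisfies $\tau_{j+1}^{-2}=\tau_j^{-2}+1$, whence $s_{2j}=\sqrt{1+\tau_j^2}-1\sim1/(2j)$. This is incompatible with both alternatives of Theorem~\ref{t:dich} when $c<1/2$. Hence $k(P_DP_C)\ge3/5$.
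\end{proof}

\subsection{Polyhedra}

For polyhedra the unrestricted modulus is also given by an angle, but faces away from the intersection take part. For a nonempty face $F$ of a polyhedron in $\RR^n$, let $L_F:=\operatorname{span}(F-F)$. Let $N_F$ be the normal cone to the polyhedron at the relative interior points of $F$; it spans $L_F^\perp$. We call a pair $(F,G)$ of nonempty faces of $C$ and $D$ \emph{active} if $F\cap(G+N_G)$ has the same dimension as $F$.

\begin{theorem}[\textbf{modulus for two polyhedra}]\label{t:poly}
Let $C,D\subseteq\RR^n$ be nonempty polyhedra, not both equal to $\RR^n$. Then
$$k(P_DP_C)=\frac{1+c}{2+c},\qquad\text{where } c:=\max_{(F,G)\ \mathrm{active}}c_F(L_F,L_G)<1 .$$
\end{theorem}

\begin{proof}
The sets $F+N_F$ cover $\RR^n$, and on $F+N_F$ the projection $P_C$ agrees with the projection onto the affine hull of $F$. The same holds for $D$. So the polyhedra
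$$E_{F,G}:=\big(F\cap(G+N_G)\big)+N_F$$
cover $\RR^n$, and on $E_{F,G}$ the mapping $P_DP_C$ is affine with linear part $P_{L_G}P_{L_F}$. The set $E_{F,G}$ has interior points exactly when $(F,G)$ is active. By Proposition~\ref{p:jac}, $k(P_DP_C)$ is the maximum of $k(P_{L_G}P_{L_F})$ over the active pairs.

A pair with $L_F=L_G=\RR^n$ has modulus $0$ and cosine $0$. It cannot be the only active pair, since then $E_{F,G}=C\cap D$ would be $\RR^n$. Fact~\ref{f:BBM} applies to all other pairs. Finally, $c<1$ because the Friedrichs cosine of two subspaces of $\RR^n$ is less than one.
\end{proof}

\subsection{All joint values of angle and modulus}

Our last result shows that no further relation holds between $c_F(C,D)$ and $k(P_DP_C)$.

\begin{theorem}[\textbf{joint range}]\label{t:range}
A pair $(r,c)$ equals $(c_F(C,D),\overline\chi(C,D))$ for some intersecting closed convex sets $C\not\subseteq D$ in some Hilbert space if and only if
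$$0\le r\le c\le1,\qquad\text{or}\qquad r=1\ \text{ and }\ \tfrac13<c\le1 .$$
Every such pair is realized in $\RR^2$ or $\RR^4$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{t:main} and $\chi\le\overline\chi\le1$.

For sufficiency we use three planar families. Two distinct lines through the origin realize $(r,r)$ for $r\in[0,1)$. Theorem~\ref{t:sharp} realizes $(1,c)$ for $c\in(1/3,1)$. To realize $(0,c)$ for $c\in[0,1]$, let $C$ be the closed upper half-plane and take $D\subsetneq C$, so that $c_F(C,D)=0$.

If $c<1$, let $D$ be the ray generated by $(c,\sqrt{1-c^2})$. The pair formed by the boundary line of $C$ and $D$ itself is active and has cosine $c$. All other pairs of faces have cosine $0$. So $\overline\chi(C,D)=c$ by Theorem~\ref{t:poly}.

If $c=1$, let $D$ be the closed convex hull of the points $(2^{-j},4^{-j})$, $j\ge0$. Consecutive points span edges whose directions $L_j$ have positive slopes tending to $0$. The points of $L:=\RR\times\{0\}$ that project into the relative interior of the $j$th edge form a nonempty open interval. On the open half-strip below this interval, $P_DP_C$ has Jacobian $P_{L_j}P_L$. By Proposition~\ref{p:jac} and Facts~\ref{f:BBM} and~\ref{f:OY}, $k(P_DP_C)=2/3$.

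Now pass to products $C_1\times C_2$ and $D_1\times D_2$. Squared distances add over the two factors, and so do both sides of \eqref{e:basic}. Hence each of $c_F$ and $\overline\chi$ is the maximum of its values on the factors. Combining $(r,r)$ with $(0,c)$ gives all pairs with $r<1$ and $r\le c$. Combining $(1,1/2)$ with $(0,1)$ gives $(1,1)$.
\end{proof}

\begin{remark}
The pairs with $r<c$ show that, for convex sets, $\Gamma$ cannot be replaced by $X\times X$ in \eqref{e:main}, even when the sets are polyhedral cones.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{BDP} S. Bartz, M.N. Dao and H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, \emph{J. Global Optim.} 82 (2022), 351--373.

\bibitem{BBM} H.H. Bauschke, T. Bendit and W.M. Moursi, How averaged is the composition of two linear projections?, \emph{Numer. Funct. Anal. Optim.} 44 (2023).

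\bibitem{BB} H.H. Bauschke and J.M. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, \emph{Set-Valued Anal.} 1 (1993), 185--212.

\bibitem{BDH} H.H. Bauschke, F. Deutsch and H. Hundal, Characterizing arbitrarily slow convergence in the method of alternating projections, arXiv:0710.2387.

\bibitem{BMW} H.H. Bauschke, W.M. Moursi and X. Wang, Generalized monotone operators and their averaged resolvents, \emph{Math. Program.} 189 (2021), 55--74.

\bibitem{BOW} H.H. Bauschke, H. Ouyang and X. Wang, On angles between convex cones, arXiv:2105.05972.

\bibitem{Douglas} R.G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, \emph{Proc. Amer. Math. Soc.} 17 (1966), 413--415.

\bibitem{ELP} B. Evens, P. Latafat and P. Patrinos, Convergence of the Chambolle--Pock algorithm in the absence of monotonicity, arXiv:2312.06540.

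\bibitem{LTT} D.R. Luke, M. Teboulle and N.H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings with application to alternating projections, arXiv:1704.08926.

\bibitem{LSW} H. Luo, S. Song and X. Wang, Modulus of conically averaged mappings and its applications to angles between two subspaces, arXiv:2607.22650.

\bibitem{OSW} H. Ochiai, Y. Sekiguchi and H. Waki, Exact convergence rates of alternating projections for nontransversal intersections, arXiv:2108.06026.

\bibitem{OY} N. Ogura and I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, \emph{Numer. Funct. Anal. Optim.} 23 (2002), 113--137.

\bibitem{Song} S. Song, How averaged is the projection?, arXiv:2312.15421.

\bibitem{SW} S. Song and X. Wang, On Bauschke--Bendit--Moursi modulus of averagedness and classifications of averaged nonexpansive operators, arXiv:2507.19533.

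\end{thebibliography}

\end{document}
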